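# Sharp Thresholds for Empty Cells and for Geometric Programming in Many-Way Binary Contingency Tables with Known Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

When marginals of a sparse contingency table are known, the maximum likelihood estimator (MLE) may give probability to unobserved cells, which raking and empirical likelihood never do. We determine when this happens for a $2^m$ table with all $k$-dimensional marginals known, as $m\to\infty$ with sample size $n$ at most polynomial in $m$. We treat two situations: $k=2$ with a true table within a bounded factor of a weakly dependent Ising model with bounded fields, and any fixed $k\ge2$ with a uniform true table. In both, the MLE stops using empty cells at a sharp threshold of order $m^{k+1}$, the squared Gaussian width of the standardized marginal polytope. For the uniform table and $k=2$, the threshold is asymptotic to $\mathsf P^2m^3\approx0.582\,m^3$, where $\mathsf P$ is the Parisi constant. Below a small multiple of the threshold, the empty cells receive probability of order $\min\{1,(m^{k-1}/n)^{1/2}\}$, and for some tables with uniform marginals this causes a bias of at least that order. The geometric programming relaxation of Wang, Lim, Kim and Hahn has its own sharp threshold of order $m^{2k}$. For $k=2$, an eigenvalue check already certifies the MLE at sample sizes of order $m^3$.

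*Keywords*: empirical likelihood; empty cells; Gaussian width; known marginals; Parisi constant; raking; sparse tables.

# 1 Introduction

Let $\Omega=\{-1,1\}^m$ be the set of cells of an $m$-way binary table with cell probabilities $p$. Let $X_1,\ldots,X_n$ be independent draws from $p$, and let $P_n$ be the table of sample proportions. Write $P_nf=n^{-1}\sum_if(X_i)$, and let $q_S$ be the marginal of a table $q$ on the variables in $S$. If all $k$-dimensional marginals of $p$ are known, an MLE $\hat p$ solves

$$\begin{array}{ll}\text{maximize}&\prod_{i=1}^nq(X_i)\\ \text{subject to}&q\ge0,\quad q_S=p_S\ \text{ for all }|S|=k.\end{array}\tag{1.1}$$

Its values on nonempty cells are unique by strict concavity of the log likelihood. Hence the total probability it gives to *empty* cells,

$$\varepsilon_n=\sum_{x:\,P_n(x)=0}\hat p(x),$$

is well defined.

Estimation with known marginals goes back to Deming and Stephan (1940) and Smith (1947). In a fixed positive table the empty cells eventually disappear, but in a many-way table nearly all cells are empty at any realistic sample size. Raking gives them probability zero. So does empirical likelihood (Owen 2001), which solves (1.1) over the observed cells only and therefore equals the MLE exactly when $\varepsilon_n=0$. Grendár and Špitalský (2017) showed that the classical Lagrange multiplier solution fails when $\varepsilon_n>0$, and gave deterministic criteria for this event. Bergsma et al. (2012) and van der Ark et al. (2023) documented the breakdown of empirical likelihood under marginal constraints in sparse tables, where the full MLE is too costly to compute. These works do not determine how large a sample makes the two estimators agree.

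Wang et al. (2015) proposed replacing the equalities in (1.1) by $q_S\le p_S$. The result is a *geometric program* (GP), from which the empty cells can be dropped. They proved that it gives the MLE on nonempty cells when the known marginals involve disjoint sets of variables, and observed that the MLE, unlike raking, can fill empty cells. High-dimensional tables with overlapping marginals were left open.

Some related bounds are known for the uniform table. Austrin and Håstad (2011) showed that a feasible table supported on the sample first appears at $n$ of order $m^k$, up to a logarithm when $k>2$. Alon et al. (2007) showed, for $k>2$, that $P_n$ is far from every feasible table until $n$ is about $m^{k-1}$. A theorem of O'Donnell and Zhao (2018) bounds this distance by $O((m^k/n)^{1/2})$. Work on empirical likelihood with many constraints (e.g., Hjort et al. 2009) bounds the Euclidean norm of the multiplier. Such a bound can guarantee $\varepsilon_n=0$ only from order $m^{2k}$ on.

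For the two classes of tables defined in Section 2, we show that the transition occurs at order $m^{k+1}$ and identify its constant. Thus empirical likelihood exists, but is not the MLE, over a long range of sample sizes. The main step is to control the multiplier at all $2^m$ cells at once, in a regime where its effect is small on the sample but of order one elsewhere. For the uniform table and $k=2$, the following hold with probability tending to one, for any fixed $\eta>0$.

| Sample size | Conclusion |
|---|---|
| $n\le cm^3$ | $\varepsilon_n$ is of order $\min\{1,\sqrt{m/n}\}$ |
| $n\le(1-\eta)\mathsf P^2m^3$ | $\varepsilon_n>0$ |
| $n\ge(1+\eta)\mathsf P^2m^3$ | $\varepsilon_n=0$ |
| $n\ge(1+\eta)m^3$ | an eigenvalue check certifies the MLE |
| $n\le(1-\eta)m^4/(2\pi)$ | the GP does not give the MLE |
| $n\ge(1+\eta)m^4/(2\pi)$ | the GP gives the MLE |

Section 2 treats the empty cells and Section 3 the GP. Sections 4 and 5 apply the results to bias and to computation, and Section 6 discusses their limits. The longer proofs are in the appendices.

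# 2 Empty cells under known marginal probabilities

Throughout, $k\ge2$ is fixed, $m\to\infty$, and $n$ is bounded by a fixed power of $m$. We write "w.h.p." for "with probability tending to one". Positive constants $c,C$ do not depend on $m$ or $n$ and may change from line to line.

Let $V$ be the span of the functions $\chi_S(x)=\prod_{j\in S}x_j$ with $|S|\le k$, and let $D=\dim V-1\asymp m^k$. Let the coordinates of $g:\Omega\to\mathbb R^D$ be an orthonormal basis, in $L^2(p)$, of the mean-zero elements of $V$. A probability table $q$ is feasible for (1.1) exactly when $\sum_xq(x)g(x)=0$. With $\gamma$ standard normal in $\mathbb R^D$, define

$$n_*=\Big(E\max_{x\in\Omega}\gamma\cdot g(x)\Big)^2.$$

This is the squared Gaussian width of the convex hull of $g(\Omega)$, and it does not depend on the basis.

We use the following form of the criterion of Grendár and Špitalský (2017).

**Lemma 1.** *Suppose that the vectors $(1,g(X_i))$ span $\mathbb R^{D+1}$, and that $v=1+\lambda\cdot g$ is positive on the sample and satisfies*

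$$P_n(g/v)=0.\tag{2.1}$$

*Then $\varepsilon_n=0$ if and only if $v\ge0$ on $\Omega$. In that case $\hat p=P_n/v$ on the nonempty cells.*

*Proof.* Let $q^0=P_n/v$ on nonempty cells and $q^0=0$ elsewhere. Since $1/v=1-\lambda\cdot g/v$, this table is feasible. The derivative of $P_n\log q$ at $q^0$ toward a feasible $q$ is

$$\sum_{x\text{ nonempty}}v(x)q(x)-1=-\sum_{x\text{ empty}}v(x)q(x).\tag{2.2}$$

By concavity, $q^0$ is optimal among feasible tables supported on the sample, and among all feasible tables if $v\ge0$. If $v(x)<0$ for some $x$, the spanning condition lets us move a small mass from the observed cells to $x$ while keeping feasibility. By (2.2), this increases the likelihood. □

## 2.1 Known two-dimensional marginals

**Situation I.** Here $k=2$ and

$$p(x)\propto\exp\Big\{\sum_{j<l}J_{jl}x_jx_l+\sum_jh_jx_j+\vartheta(x)\Big\},$$

where $J$ is symmetric with zero diagonal. For fixed $\rho<1$ and $\kappa<\infty$, we assume

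$$\max_j\sum_l|J_{jl}|\le\rho,\qquad\max_j|h_j|\le\kappa,\qquad\max_x|\vartheta(x)|\le\kappa.$$

The function $\vartheta$ may contain interactions of every order. None of this structure is used in computing the MLE.

For independent standard normal $\gamma_{jl}$, the *Parisi constant* is

$$\mathsf P=\lim_{m\to\infty}m^{-3/2}E\max_{x\in\Omega}\sum_{j<l}\gamma_{jl}x_jx_l\approx0.763.$$

**Theorem 1.** *In Situation I, $n_*\asymp m^3$. For each fixed $\eta>0$, the following hold w.h.p.*

*(i) If $n\ge(1+\eta)n_*$, then $\varepsilon_n=0$.*

*(ii) If $n\le(1-\eta)n_*$, then $\varepsilon_n>0$.*

*(iii) If $n\le cm^3$, then $c\min\{1,\sqrt{m/n}\}\le\varepsilon_n\le C\min\{1,\sqrt{m/n}\}$.*

*If $p$ is uniform, then $n_*\sim\mathsf P^2m^3$.*

## 2.2 Extension to $k$-dimensional marginals

**Situation II.** Here $k\ge2$ is arbitrary and $p$ is uniform on $\Omega$.

For independent standard normal $\gamma_S$, put

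$$\mathsf E_k=\lim_{m\to\infty}\Big\{m\binom mk\Big\}^{-1/2}E\max_{x\in\Omega}\sum_{|S|=k}\gamma_S\chi_S(x).$$

This is the ground state energy of the pure $k$-spin Ising spin glass, and $\mathsf E_2=\sqrt2\,\mathsf P$. The limit exists and is given by the Parisi formula (Talagrand 2006, Panchenko 2014, Auffinger and Chen 2017).

**Theorem 2.** *In Situation II, $n_*\sim\mathsf E_k^2\,m\binom mk$, and statements (i) and (ii) of Theorem 1 hold. If $n\le cm^{k+1}$, then w.h.p.*

$$c\min\{1,\sqrt{m^{k-1}/n}\}\le\varepsilon_n\le C\min\{1,\sqrt{m^{k-1}/n}\}.\tag{2.3}$$

*Proof of Theorems 1 and 2.* Appendix A gives $n_*\asymp Dm$. Appendix C proves (2.3) in both situations, which also gives (ii) for $n\le cDm$. For larger $n$, apply Proposition 1 of Appendix B to the set $\{-g(x):x\in\Omega\}$. W.h.p. the hypotheses of Lemma 1 hold, and

$$\min_{x\in\Omega}v(x)=1-\sqrt{n_*/n}+o_p(1).$$

This proves (i) and the rest of (ii).

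For uniform $p$, take $g=(\chi_S)_{1\le|S|\le k}$. Terms of degree less than $k$ contribute $O(m^{k/2})$ to the Gaussian maximum, so the stated formulas for $n_*$ follow. □

# 3 Geometric programming under overlapping marginals

We call the GP *exact* if its solution agrees with $\hat p$ on all nonempty cells. For a scalar or vector function $f$, write $\tilde f(S)=2^{-m}\sum_xf(x)\chi_S(x)$, and define

$$n_{\rm GP}=\frac2\pi\Big(\sum_{|S|=k}|\tilde g(S)|\Big)^2.$$

**Theorem 3.** *In Situations I and II, $n_{\rm GP}\asymp m^{2k}$. For each fixed $\eta>0$, the GP is w.h.p. exact if $n\ge(1+\eta)n_{\rm GP}$, and w.h.p. not exact if $1\le n\le(1-\eta)n_{\rm GP}$. For uniform $p$, $n_{\rm GP}=\frac2\pi\binom mk^2$.*

*Proof.* See Appendix D. □

**Remarks:**

1. The two thresholds correspond to two notions of positivity. For $\varepsilon_n=0$, the function $v$ must be nonnegative. For the GP to return the same table, $v$ must be a sum of nonnegative functions of $k$ variables each.

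2. Failure can already occur for $m=3$ and $k=2$, the case conjectured to be exact in Wang et al. (2015). Take uniform marginals and one observation in each of the cells $(1,1,1)$ and $(-1,-1,-1)$. The GP gives each probability $1/4$. The feasible tables are $(1+\theta x_1x_2x_3)/8$, so the MLE gives each $1/8$.

# 4 Application to the bias of the MLE

The data say little about where the probability $\varepsilon_n$ belongs. The next result shows that misplacing it is costly.

**Theorem 4.** *Fix $k\ge2$ and any rule for choosing among the solutions of (1.1). For large $m$ and $n\le cm^{k+1}$, there are a table $p$ with uniform $k$-dimensional marginals and $1/2\le2^mp(x)\le3/2$, and a set $H$ of cells, such that*

$$p(H)-E\hat p(H)\ge c\min\{1,\sqrt{m^{k-1}/n}\}.$$

*Proof.* Choose a set $S_0$ of $k+1$ variables uniformly at random. Group the cells into blocks according to their coordinates outside $S_0$, and give each block an independent random sign $F$. Put

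$$f=F\chi_{S_0},\qquad p=2^{-m}(1+f/2),\qquad H=\{f=1\}.$$

Every such $p$ has uniform $k$-dimensional marginals, so the MLE is the same function of the data for all of them. Also $\sum_xp(x)f(x)=1/2$.

Except with probability $e^{-cm}$, the observations are at pairwise Hamming distances greater than $2k+2$. On this event they lie in different blocks. Averaging over $F$, such a sample has the same probability as under the uniform table, whatever $S_0$ is. Given the sample and $S_0$, the mean of $f(x)$ is $1/2$ at observed cells and zero in unobserved blocks.

An empty cell is within distance $k+1$ of at most one observation. Over the choice of $S_0$, it therefore lies in an observed block with probability at most $(k+1)/m$. Averaging over $f$ and the sample gives

$$E\sum_x\hat p(x)f(x)\le\frac12-\Big(\frac12-\frac{k+1}m\Big)E_{\rm unif}\,\varepsilon_n+O(e^{-cm}).$$

Now apply (2.3), use $1_H=(1+f)/2$, and fix an $f$ whose downward bias is at least the average. □

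The sample proportion $P_n(H)$ has root mean squared error at most $1/(2\sqrt n)$. For $m^{k-1}\le n\le cm^{k+1}$, imposing the correct marginals by maximum likelihood can therefore multiply the error by a factor of order $m^{(k-1)/2}$.

# 5 Application to computing the MLE

Equation (2.1) is solved by maximizing the concave function $P_n\log(1+\lambda\cdot g)$. This involves only $D$ variables and the observed cells. Any basis of the mean-zero elements of $V$ gives the same $v$, so the known marginals suffice to set up the problem. It remains to verify that $v\ge0$ without visiting every cell.

For $k=2$, let $\Lambda$ be the symmetric matrix with zero diagonal and entries $\tilde v(\{j,l\})$. Then

$$\min_xv(x)\ge\underline v:=\tilde v(\emptyset)-\sum_j|\tilde v(\{j\})|+\frac m2\lambda_{\min}(\Lambda).$$

**Theorem 5.** *In Situation I, if $n\ge Cm^3$, then w.h.p. (2.1) has a solution with $\underline v>0$, which certifies that $P_n/v$ is the MLE. For uniform $p$, it suffices that $n\ge(1+\eta)m^3$ for a fixed $\eta>0$.*

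*Proof.* The quantity $\underline v-1$ is the minimum of $\lambda\cdot t(s,z)$ over $s\in\Omega$ and $|z|^2=m$, where

$$t(s,z)=\tilde g(\emptyset)+\sum_js_j\tilde g(\{j\})+\sum_{j<l}z_jz_l\tilde g(\{j,l\}).$$

These vectors have length at most $C\sqrt D$, by (A.1) and (A.2).

Restricting $z$ to a $\theta\sqrt m$-net of size at most $(3/\theta)^m$ changes the minimum by at most $\theta m\|\Lambda\|$. Proposition 1, applied to the quadratic terms and their negatives on a net with $\theta=1/4$, gives $m\|\Lambda\|\le C$ w.h.p. The same bounds hold in expectation with $\gamma/\sqrt n$ in place of $\lambda$. Applying Proposition 1 and then letting $\theta\to0$ gives

$$\underline v=1-n^{-1/2}E\max_{s,z}\gamma\cdot t(s,z)+o_p(1).$$

The net bound shows that the expectation is at most $Cm^{3/2}$. For uniform $p$ it is $(1+o(1))m^{3/2}$, because a Gaussian Wigner matrix has expected largest eigenvalue $(2+o(1))\sqrt m$. □

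# 6 Discussion

In the tables studied here, the MLE has three regimes. Up to order $m^{k+1}$ it uses unobserved cells to meet the constraints. Between orders $m^{k+1}$ and $m^{2k}$ it equals empirical likelihood, but the GP does not find it. Beyond order $m^{2k}$ all three agree.

For $k\ge3$, the thresholds have been proved only for the uniform table, whose symmetry removes the mean of the multiplier in Appendix B. Between $cm^{k+1}$ and $n_*$, we have shown that $\varepsilon_n>0$ but have not determined its size. Variables with more than two levels have not been treated.

# Appendix A: Preliminary bounds

Write $g_i=g(X_i)$, $\bar g=P_ng$, $\hat\Sigma=P_n(gg^\top)$ and $\delta=D/n$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm. Let $X\sim p$.

**Lemma 2.** *In both situations, for all $x\in\Omega$, $a\in\mathbb R^D$ and $r\ge2$:*

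*(a) $cD\le|g(x)|^2\le CD$;*

*(b) $\|a\cdot g(X)\|_r\le Cr^{k/2}|a|$;*

*(c) $E\exp\{cm|g(x)\cdot g(X)|/D\}\le C$;*

*(d) $cDm\le n_*\le CDm$.*

*Proof.* Let $p_0$ be the table with $\vartheta=0$, with $p_0=p$ in Situation II, and let $E_0$ denote expectation under $p_0$. Put $y_j=x_j-E_0x_j$, so that $c\le|y_j|\le2$. Let $\psi=(\prod_{j\in S}y_j)_{1\le|S|\le k}$, and let $\Psi$ be its covariance matrix under $p$. We show along the way that we may take

$$g=\Psi^{-1/2}(\psi-E_p\psi),\qquad cI\preceq\Psi\preceq CI.\tag{A.1}$$

*Situation II.* Here $\Psi=I$, (a) is immediate, and (b) is the hypercontractive inequality (O'Donnell 2014). The product $g(x)\cdot g(X)$ is the sum of the elementary symmetric polynomials of degrees $1,\ldots,k$ in $m$ independent signs. If $s$ is the sum of these signs, Newton's identities give

$$|g(x)\cdot g(X)|\le C(|s|+\sqrt m)^k\le Cm^{k-2}(s^2+m).$$

Since $s/\sqrt m$ is subgaussian, (c) follows.

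*Situation I.* The logarithmic Sobolev inequality of Götze et al. (2019) gives, under $p_0$,

$$\|F-E_0F\|_r\le C\sqrt r\,\big\||\nabla F|\big\|_r\qquad(r\ge2)$$

for every $F$, where $\nabla$ is the discrete gradient. Applying it first to linear forms and then to quadratics yields $\|a\cdot(\psi-E_0\psi)\|_r\le Cr|a|$. The ratio $p/p_0$ is bounded above and below, so centered $L^r$ norms under the two tables are comparable. In particular, $\Psi\preceq CI$.

For the lower bound we use the Hubbard–Stratonovich representation. Draw $x\sim p_0$, and then $Z\sim N((I+J)x,I+J)$. Given $Z$, the coordinates of $x$ are independent with means $\mu_j=\tanh(h_j+Z_j)$. Each $Z_j$ is a standard normal variable plus a term bounded by $2$, so

$$W_{jl}:=E(1-|\mu_j|)(1-|\mu_l|)\ge c.$$

Split $a$ into its linear part $a'$ and quadratic part $a''$. Conditioning on $Z$ shows that $a\cdot\psi$ has standard deviation at least $c|a''|$, and that $a'\cdot y$ has standard deviation at least $c|a'|$. By the triangle inequality, the former is also at least $c|a'|-C|a''|$. Together these bounds give $\Psi\succeq cI$, proving (A.1) and (b).

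The covariance matrix of $y$ has bounded operator norm, so $|E_0\psi|\le C\sqrt m$. The moment bound gives $|E_p\psi-E_0\psi|\le C$. Since $|\psi(x)|\asymp m$, (a) follows. Part (c) follows from (a) and (b), as $\sqrt D\asymp m$.

*Part (d).* The upper bound is the usual bound on the maximum of $2^m$ Gaussian variables. For the lower bound, choose $e^{cm}$ cells at pairwise Hamming distances between $m/4$ and $3m/4$. For two such cells $x,x'$, at least $cD$ sets $S$ contain exactly one coordinate where they differ. Thus $|g(x)-g(x')|^2\ge cD$, and Sudakov's inequality applies. □

For $|S|=k$, the vectors $\tilde\psi(S)$ are distinct coordinate unit vectors. The Fourier coefficients of each coordinate of $\psi$ have bounded absolute sum, and $|\tilde\psi(\{j\})|\le C\sqrt m$ in Situation I. Hence (A.1) gives

$$|\tilde g(S)|\asymp1\ \ (|S|=k),\qquad\max_{|s_S|\le1}\Big|\sum_Ss_S\tilde g(S)\Big|\le C\sqrt D,\qquad\sum_{|S|<k}|\tilde g(S)|\le\frac{CD}{\sqrt m}.\tag{A.2}$$

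By (a) and the matrix Chernoff and Bernstein inequalities (Tropp 2012),

$$\|\hat\Sigma\|\le C(1+\delta\log m),\qquad\Pr(\|\hat\Sigma-I\|>t)\le2De^{-ct^2/\delta}\quad(0<t\le1),\tag{A.3}$$

where the first bound holds both w.h.p. and in expectation.

Let $\mathcal T$ be a compact set of vectors of length at most $R$, and let $t^*$ maximize $t\cdot\bar g$ over $\mathcal T$. With $g_i'$ an independent copy of $g_i$, the Efron–Stein inequality gives

$$\operatorname{Var}\max_{t\in\mathcal T}t\cdot\bar g\le\frac1{n^2}\sum_iE\{t^*\cdot(g_i-g_i')\}^2\le\frac{CR^2(1+\delta\log m)}n.\tag{A.4}$$

Finally, write $Y=\tilde O(\zeta)$ if the norm of $Y$ has $L^r$ norm $O(m^\theta\zeta)$ for every fixed $r$ and $\theta>0$, uniformly in any indices. Such bounds can be multiplied. They are preserved by conditional expectations and by maxima over polynomially many indices. Rosenthal's inequality and (b) give $\bar g=\tilde O(\sqrt\delta)$.

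# Appendix B: Proof of Theorems 1 and 2 for large samples

**Proposition 1.** *Fix $c_1,C_1>0$ and suppose that $n\ge c_1Dm$. In both situations there is a random vector $\lambda=\bar g+\tilde O(\delta)$ that w.h.p. satisfies the hypotheses of Lemma 1. For every nonrandom set $\mathcal T$ of at most $e^{C_1m}$ vectors of length at most $C_1\sqrt D$,*

$$\max_{t\in\mathcal T}t\cdot\lambda=n^{-1/2}E\max_{t\in\mathcal T}t\cdot\gamma+o_p(1).$$

The Euclidean bound on $\lambda-\bar g$ does not suffice, because $\sqrt D\,\delta$ does not vanish at the threshold. We combine a leave-one-out expansion, in the spirit of El Karoui et al. (2013), with a martingale bound. The cancellation in Step 4 is the one behind the small bias of empirical likelihood found by Newey and Smith (2004). Step 5 follows the use of Lindeberg's method for spin glasses by Chatterjee (2005).

*Proof.* Note that $\delta\le C/m$. Fix a smooth function $\omega$ with $\omega(t)=1/(1+t)$ for $|t|\le1/2$, with $c\le-\omega'\le C$, and with bounded second and third derivatives. Define

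$$U(a)=\frac1n\sum_jg_j\,\omega(a\cdot g_j),$$

and let $U_i$ be the same expression with term $i$ omitted.

If $\|\hat\Sigma-I\|\le1/2$, then $-U$ is the gradient of a strongly convex function. In that case $U$ has a unique zero $\lambda$, and

$$|a-a'|\le C|U(a)-U(a')|.\tag{B.1}$$

Otherwise put $\lambda=0$. Define $\lambda^{(i)}$ in the same way from $U_i$ and its Gram matrix, so that it is independent of $X_i$. By (A.3), the exceptional events have exponentially small probability. All variables below are polynomially bounded, so these events do not affect any $\tilde O$ bound. We also use

$$\Big|\frac1n\sum_ja_jg_j\Big|\le\|\hat\Sigma\|^{1/2}\max_j|a_j|.\tag{B.2}$$

**Step 1: the multiplier on the sample.** Since $U(0)=\bar g$, (B.1) gives $\lambda=\tilde O(\sqrt\delta)$, and likewise for $\lambda^{(i)}$. By independence and Lemma 2(b),

$$s_i:=\lambda^{(i)}\cdot g_i=\tilde O(\sqrt\delta).$$

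Since $U(\lambda^{(i)})=g_i\omega(s_i)/n$, (B.1) gives $\lambda-\lambda^{(i)}=\tilde O(\sqrt D/n)$. Consequently, for all $i,j$,

$$u_i:=\lambda\cdot g_i=s_i+\tilde O(\delta)=\tilde O(\sqrt\delta),\qquad\lambda^{(i)}\cdot g_j=\tilde O(\sqrt\delta).$$

Thus w.h.p. all $|u_i|<1/2$, and $\lambda$ solves (2.1). The Gram matrix of the vectors $(1,g_i)$, divided by $n$, is close to the identity, so they span $\mathbb R^{D+1}$. Expanding $\omega(t)=1-t+O(t^2)$ in $U(\lambda)=0$ and using (A.3) and (B.2), we obtain

$$d:=\lambda-\bar g=\tilde O(\delta).$$

**Step 2: the effect of one observation.** Let $H_i=-\nabla U_i(\lambda^{(i)})$, with $H_i=I$ on the exceptional event for $U_i$. This matrix is independent of $X_i$ and has bounded inverse. By Step 1 and (A.3), $H_i=I+\tilde O(\sqrt\delta)$.

Put $z_i=\omega(u_i)H_i^{-1}g_i/n$. For $j\ne i$, the vector $H_i^{-1}g_j$ is independent of $X_i$, so Lemma 2(b) gives $z_i\cdot g_j=\tilde O(\sqrt D/n)$. Taylor's formula and (B.2) yield

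$$U_i(\lambda^{(i)}+z_i)=-\omega(u_i)g_i/n+\tilde O(\delta/n)=U_i(\lambda)+\tilde O(\delta/n).$$

By (B.1) for $U_i$,

$$\lambda-\lambda^{(i)}=z_i+\tilde O(\delta/n).\tag{B.3}$$

Set $\bar g^{(i)}=\bar g-g_i/n$ and $d^{(i)}=\lambda^{(i)}-\bar g^{(i)}$. Then

$$d-d^{(i)}=\frac{\omega(u_i)-1}nH_i^{-1}g_i+\frac1n(H_i^{-1}-I)g_i+\tilde O(\delta/n).$$

Let $E_i$ denote expectation over $X_i$ alone. Using Lemma 2(b), and the Cauchy–Schwarz inequality for the first term, we get

$$d-d^{(i)}=\tilde O(\sqrt{\delta D}/n),\qquad\sup_{|a|=1}E_i\{a\cdot(d-d^{(i)})\}^2=\tilde O(\delta/n^2).\tag{B.4}$$

**Step 3: exponentially many directions.** Let $\mathcal F_i$ be generated by $X_1,\ldots,X_i$, and put $M_i=E(d\mid\mathcal F_i)-E(d\mid\mathcal F_{i-1})$. Replacing $d$ by $d-d^{(i)}$ does not change $M_i$. Hence (B.4) gives

$$M_i=\tilde O(\sqrt{\delta D}/n),\qquad E(M_iM_i^\top\mid\mathcal F_{i-1})=\tilde O(\delta/n^2).$$

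There is therefore a single event, of probability tending to one, on which every $t\in\mathcal T$ satisfies

$$\max_i|t\cdot M_i|\le m^{-11/8},\qquad\sum_iE\{(t\cdot M_i)^2\mid\mathcal F_{i-1}\}\le m^{-15/8}.$$

For supermartingale differences $\xi_i\le b$, the inequality of Freedman (1975) states that

$$\Pr\Big(\sum_i\xi_i\ge s,\ \sum_iE(\xi_i^2\mid\mathcal F_{i-1})\le w\Big)\le\exp\Big\{-\frac{s^2}{2(w+bs)}\Big\}.$$

Apply it to $\xi_i=\min\{\pm t\cdot M_i,m^{-11/8}\}$ with $s=m^{-1/4}$. The bound is at most $\exp(-m^{9/8}/4)$. A union bound over $\mathcal T$ gives

$$\max_{t\in\mathcal T}|t\cdot(d-Ed)|\le m^{-1/4}\quad\text{w.h.p.}\tag{B.5}$$

**Step 4: the mean of the remainder.** In Situation II, reversing variable $j$ in every observation preserves the law of the sample and reverses $d_S$ whenever $j\in S$. Thus $Ed=0$.

In Situation I, (B.3) gives $u_1=s_1+|g_1|^2/n+\tilde O(\delta^{3/2})$. Also $s_1=\bar g^{(1)}\cdot g_1+\tilde O(\delta)$, because $d^{(1)}=\tilde O(\delta)$ is independent of $X_1$. Hence

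$$\omega(u_1)=1-s_1-|g_1|^2/n+(\bar g^{(1)}\cdot g_1)^2+\tilde O(\delta^{3/2}).$$

Given $X_1$, the last square has mean $(n-1)|g_1|^2/n^2$. It cancels the preceding term up to $O(\delta/n)$, so

$$E\{\omega(u_1)\mid X_1\}=1-(Ed^{(1)})\cdot g_1+\tilde O(\delta^{3/2}).$$

Multiply by $g_1$ and take expectations. By exchangeability the left side becomes $EU(\lambda)$, which is exponentially small. Bessel's inequality $|E(g_1Y)|\le\|Y\|_2$ then gives $Ed^{(1)}=\tilde O(\delta^{3/2})$. By (B.4), the same bound holds for $Ed$. Since $\sqrt D\,\delta^{3/2}\le Cm^{-1/2}$ when $k=2$, (B.5) implies in both situations that

$$\max_{t\in\mathcal T}|t\cdot(\lambda-\bar g)|=o_p(1).\tag{B.6}$$

**Step 5: Gaussian comparison.** Fix $b>0$ and put

$$\beta=b\sqrt{m/D},\qquad F(z)=\beta^{-1}\log\sum_{t\in\mathcal T}e^{\beta t\cdot z}.$$

Then $F(z)$ differs from $\max_tt\cdot z$ by at most $C_1\sqrt{Dm}/b$. Let $\langle\cdot\rangle$ be the average over $t$ with weights proportional to $e^{\beta t\cdot z}$. For $0\le s\le1$, the third derivative of $F(z+s\xi)$ is $\beta^2$ times a third central moment of $t\cdot\xi$ under tilted weights. By Jensen's inequality, its absolute value is at most

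$$8\beta^2\big\langle|t\cdot\xi|^3e^{\beta|t\cdot\xi|}\big\rangle\big\langle e^{\beta|t\cdot\xi|}\big\rangle.\tag{B.7}$$

If $\xi=g_i/\sqrt n$, then $\beta|t\cdot\xi|\le Cb\sqrt{Dm/n}$ is bounded. If $\xi=\gamma/\sqrt n$, then $\beta t\cdot\xi$ is Gaussian with bounded variance. In either case, for $\xi$ independent of $z$, (B.7) has expectation at most $C_b\beta^2\delta^{3/2}$.

Replace the $g_i$ by independent Gaussian vectors one at a time. The first two moments agree, so

$$|EF(\sqrt n\,\bar g)-EF(\gamma)|\le C_bn\beta^2\delta^{3/2}=O(\sqrt m).$$

Letting $m\to\infty$ and then $b\to\infty$, we find that $E\max_tt\cdot\sqrt n\,\bar g$ and $E\max_tt\cdot\gamma$ differ by $o(\sqrt{Dm})=o(\sqrt n)$. By (A.4), $\max_tt\cdot\bar g$ has variance $O(\delta)$. Combining these facts with (B.6) completes the proof. □

# Appendix C: Proof of Theorems 1 and 2 for small samples

Put $\sigma=\min\{1,\sqrt{\delta/m}\}$. We must show that $\varepsilon_n\asymp\sigma$ w.h.p. when $n\le cDm$. Define

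$$G=\sup\{P_nv-1:\ v\in V,\ v\ge0,\ E_pv=1\}.$$

By Lemma 2(b) and Hölder's inequality, every $v$ in this supremum has $\|v\|_2\le C$. This alone gives $G=O_p(\sqrt\delta)$, as in O'Donnell and Zhao (2018). We need to gain a factor $\sqrt m$.

**Lemma 3.** *If $\delta\le m$, then $G\le C\sigma$ w.h.p.*

*Proof for $k=2$.* Write $v=a_0+\sum_ja_jy_j+\sum_{j<l}a_{jl}y_jy_l$. By (A.1), the nonconstant coefficients have bounded Euclidean norm.

We use the sine device of Krivine (1979). Let $M$ be symmetric with zero diagonal and $\|M\|\le1$. The operator norm is submultiplicative under entrywise products, so the matrix $(\sin(M_{jl}/2))$ has norm at most $\sinh(1/2)<1$. Let $\zeta$ be the vector of signs of a centered Gaussian vector with covariance $I+(\sin(M_{jl}/2))$. Then $E\zeta=0$ and $E\zeta_j\zeta_l=M_{jl}/\pi$ for $j\ne l$.

Take $\mu_j$ and $W_{jl}$ from Appendix A, with $\mu$ independent of $\zeta$. Given both, draw independent signs with means $\mu_j+(1-|\mu_j|)\zeta_j$. The mean of $v$ under this law is

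$$E_0v+\pi^{-1}\sum_{j<l}a_{jl}W_{jl}M_{jl}\ge0.$$

Since $E_0v\le C$ and $M$ is arbitrary,

$$G\le C|(P_n-E_p)y|+C\|M'\|,$$

where $M'$ has zero diagonal and $M'_{jl}=(P_n-E_p)(y_jy_l)/W_{jl}$ for $j\ne l$.

For a unit vector $z$, both $z\cdot(P_n-E_p)y$ and $z^\top M'z$ are averages of independent centered variables. These variables have bounded subexponential norm by Lemma 2(b). Bernstein's inequality and a net of size $9^m$ give $G\le C\sqrt{m/n}$ w.h.p.

*Proof for $k\ge3$.* Now $p$ is uniform. By (A.4), $\operatorname{Var}G=o(\sigma^2)$, so it suffices to show that $EG\le C\sigma$. By the Cauchy–Schwarz inequality, terms of degree less than $k$ contribute at most $C\sqrt{m^{k-1}/n}$.

Split the variables into sets $A$ and $B$ with $|B|=\lfloor m/2\rfloor$. Every $k$-set meets $B$ in exactly one element for the same fraction, at least $c$, of these splits. It is therefore enough to bound, for one split,

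$$E\sup_v\sum_{|S|=k,\ |S\cap B|=1}\tilde v(S)P_n\chi_S.\tag{C.1}$$

The supremum is convex and homogeneous in the entries $X_{ij}$, $j\in B$. By Jensen's inequality, we may replace these entries by independent standard normal variables $\gamma_{ij}$ at the cost of a factor $\sqrt{\pi/2}$.

For $w,w'\in\{-1,1\}^A$, put

$$N=\binom{|A|}{k-1},\qquad K(w,w')=\sum_{T\subset A,\,|T|=k-1}\chi_T(w)\chi_T(w'),\qquad\ell_j(w)=\frac1{\sqrt{nN}}\sum_i\gamma_{ij}K(X_{i,A},w).$$

Write $v(w,z)=\sum_{Q\subset B}v_Q(w)\prod_{j\in Q}z_j$. After the replacement, the sum in (C.1) is $\sqrt{N/n}\sum_{j\in B}E_w(v_{\{j\}}\ell_j)$, with $w$ uniform.

By multilinearity, $v(w,z)\ge0$ for all $z\in[-1,1]^B$. Substitute $z_j=-\sin\ell_j(w)$ and average over $w$. We have $\deg v_Q\le k-|Q|$ and $\sum_Q\|v_Q\|_2^2\le C$, so the Cauchy–Schwarz inequality gives

$$e^{-1/2}\sum_jE_w(v_{\{j\}}\ell_j)\le1+C(R_1+\cdots+R_k)^{1/2}.$$

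Here, with $\Pi_s$ the projection onto polynomials of degree at most $s$ in $w$,

$$R_1=\sum_j\big\|\Pi_{k-1}(\sin\ell_j-e^{-1/2}\ell_j)\big\|_2^2,\qquad R_s=\sum_{|Q|=s}\Big\|\Pi_{k-s}\prod_{j\in Q}\sin\ell_j\Big\|_2^2\quad(s\ge2).$$

These quantities do not depend on $v$. It remains to show that each $ER_s\le C$.

Given the $X_{i,A}$, the $\ell_j$ are independent centered Gaussian processes with covariance

$$\Gamma(w,w')=\frac1{nN}\sum_iK(X_{i,A},w)K(X_{i,A},w').$$

Its mean over the sample is $K(w,w')/N$. Take $w,w'$ independent and uniform, and note that $n\ge cN$. Hypercontractivity and Rosenthal's inequality give

$$\|\Gamma(w,w')\|_r\le C_rN^{-1/2},\qquad\|\Gamma(w,w)-1\|_r\le C_rn^{-1/2}.$$

Put $\alpha(w)=e^{-\Gamma(w,w)/2}$. The process $\sin\ell_j$ has covariance $\alpha(w)\alpha(w')\sinh\Gamma$, which is at most $|\Gamma|$ in absolute value. The process $\sin\ell_j-\alpha\ell_j$ has covariance $\alpha(w)\alpha(w')(\sinh\Gamma-\Gamma)$, which is at most $|\Gamma|^3$ in absolute value.

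The kernel of $\Pi_s$ has $L^2$ norm at most $Cm^{s/2}$. Integrating these covariances against the kernels, and using $E\|(\alpha-e^{-1/2})\ell_j\|_2^2\le C/n$, gives

$$ER_1\le Cm(N^{-1}+n^{-1}),\qquad ER_s\le Cm^sN^{-s/2}m^{(k-s)/2}\le Cm^{s-(s-1)k/2}.$$

These bounds are $O(1)$ except when $(k,s)=(3,2)$. In that case each $\ell_j$ is even in $w$, so only the constant term survives $\Pi_1$. Thus $ER_2\le m^2E\Gamma^2\le C$. □

**Lemma 4.** *W.h.p. there is $u\in V$, with $E_pu=0$ and $|u|\le1/2$ on $\Omega$, such that:*

*(a) if $\sigma\ge m^{-1/3}$, then $u(X_i)\ge c\sigma$ for all $i$;*

*(b) if $\sigma<m^{-1/3}$, then $P_nu\ge c\sigma$, $P_nu^2\le C/m+o(\sigma)$ and $\max_i|u(X_i)|=o(1)$.*

*Proof.* Lemma 2(a)–(c) and the Cauchy–Schwarz inequality give

$$Ee^{t\,g(x)\cdot g(X)}\le e^{CDt^2}\qquad(|t|\le cm/D).$$

Use Chernoff's bound with $|t|=c\min\{m/D,\sqrt{m/(nD)}\}$, and take a union bound over $\Omega$. W.h.p.,

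$$\max_x|\bar g\cdot g(x)|\le C\max\{\delta,\sqrt{\delta m}\}=C\delta/\sigma.$$

Set $u=\tau\bar g\cdot g$, where $\tau=c_0\sigma/\delta$ and $c_0$ is small enough that $|u|\le1/2$. Since $\tau\sqrt\delta\le c_0m^{-1/2}$, separating the $i$th term of $\bar g$ gives

$$u(X_i)=\tau|g_i|^2/n+\tilde O(m^{-1/2}).$$

The first term lies between $c\sigma$ and $C\sigma$. This proves (a) and the last claim in (b).

The off-diagonal part of $|\bar g|^2$ has mean zero and variance at most $2D/n^2$, so $|\bar g|^2\asymp\delta$ w.h.p. Thus $P_nu=\tau|\bar g|^2\ge c\sigma$. In case (b), (A.3) gives

$$P_nu^2\le\tau^2\|\hat\Sigma\||\bar g|^2\le C/m+C\sigma^2\log m=C/m+o(\sigma).\qquad\square$$

*Proof of (2.3).* The Karush–Kuhn–Tucker conditions for (1.1) provide $\hat v\in V$ with $\hat v\ge0$ and $\hat p\hat v=P_n$ at every cell. Hence $E_p\hat v=1$ and $P_n(1/\hat v)=1-\varepsilon_n$. With $\Delta=P_n\{(\hat v-1)^2/\hat v\}$, this gives

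$$\Delta+\varepsilon_n=P_n\hat v-1\le G.\tag{C.2}$$

Lemma 3 proves the upper bound when $\delta\le m$. It is trivial when $\delta>m$.

For the lower bound, feasibility gives $\sum_x\hat p(x)u(x)=0$, and so $P_n(u/\hat v)\le\varepsilon_n/2$. In case (a) of Lemma 4, it follows that $c\sigma(1-\varepsilon_n)\le\varepsilon_n/2$, as required.

In case (b), use $1/\hat v\le2+4(\hat v-1)^2/\hat v$. By the Cauchy–Schwarz inequality, (C.2) and Lemma 3,

$$\begin{aligned}c\sigma\le P_nu&=P_n(u/\hat v)+P_n\{u(\hat v-1)/\hat v\}\\&\le\varepsilon_n/2+\Delta^{1/2}\Big\{2P_nu^2+4\Delta\max_iu(X_i)^2\Big\}^{1/2}\\&\le\varepsilon_n/2+C\sqrt{\sigma/m}+o(\sigma).\end{aligned}$$

Here $\sigma m=\sqrt{Dm/n}$. If $n/(Dm)$ is below a small enough constant, the last two terms are absorbed into the left side. Thus $\varepsilon_n\ge c\sigma$. □

# Appendix D: Proof of Theorem 3

The order of $n_{\rm GP}$ follows from (A.2). Its value for uniform $p$ is immediate.

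**Proof for $n\le2n_*$:**

Let $L$ and $L_{\rm GP}$ be the minima of $P_n\log(P_n/q)$ under the original and the relaxed constraints. Exactness implies $L=L_{\rm GP}$.

Every known marginal probability is at least $c$. Dividing $P_n$ by the largest ratio of a sample marginal to a known marginal gives a table feasible for the GP. Hoeffding's inequality then gives, w.h.p.,

$$L_{\rm GP}\le C\min\{1,\sqrt{(\log m)/n}\}.\tag{D.1}$$

On the other hand, Jensen's inequality gives $L\ge P_n\log v$ for every $v\in V$ with $v\ge0$ and $E_pv=1$.

If $n\le\sqrt m$, take $v(x)$ proportional to $\sum_i\{y(X_i)\cdot y(x)\}^2$. This sum has mean at most $Cnm$ and is at least $cm^2$ at each observation. Hence $L\ge\log(cm/n)\to\infty$.

If $\sqrt m<n\le2n_*$, then $\sigma\ge c/m$. Take $v=1+tu$, with $u$ from Lemma 4 and $t$ a small constant. We get $L\ge c\sigma$ w.h.p., directly in case (a) and from $\log(1+tu)\ge tu-t^2u^2$ in case (b).

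In both ranges, $L$ exceeds the bound (D.1) w.h.p., so the GP is not exact.

**Proof for $n>2n_*$:**

W.h.p. $\hat p=P_n/v$, where $v=1+\lambda\cdot g$ is given by Proposition 1. We claim that the GP is then exact if and only if

$$v(x)=\sum_{|S|=k}f_S(x_S)\quad\text{for some functions }f_S\ge0.\tag{D.2}$$

If (D.2) holds, every $q$ feasible for the GP satisfies $\sum_xv(x)q(x)\le E_pv=1$. The left side of (2.2) is then nonpositive, so $\hat p$ solves the GP. Conversely, if the GP is exact, its Karush–Kuhn–Tucker conditions give a sum of the form (D.2) that agrees with $v$ on the sample. By the spanning condition, the two agree everywhere.

The top Fourier coefficient of a nonnegative $f_S$ is at most its uniform mean in absolute value. Also $|a|+a\chi_S\ge0$ for every real $a$. Hence

$$\sum_{S\ne\emptyset}|\tilde v(S)|\le\tilde v(\emptyset)\quad\Longrightarrow\quad\text{(D.2)}\quad\Longrightarrow\quad\sum_{|S|=k}|\tilde v(S)|\le\tilde v(\emptyset).\tag{D.3}$$

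We now evaluate these sums. By (A.2) and Proposition 1,

$$\sum_S|(\lambda-\bar g)\cdot\tilde g(S)|=\tilde O(\sqrt D\,\delta)=o_p(D/\sqrt n),\qquad E\sum_{|S|<k}|\bar g\cdot\tilde g(S)|\le\frac{CD}{\sqrt{mn}}.$$

The central limit theorem, with the uniform moment bound in Lemma 2(b), gives

$$E\sum_{|S|=k}|\bar g\cdot\tilde g(S)|=(1+o(1))\sqrt{n_{\rm GP}/n}\asymp D/\sqrt n.$$

The last sum is a maximum over sign patterns, so its variance is $O(D/n)$ by (A.2) and (A.4). Therefore both sums in (D.3) equal $(1+o_p(1))\sqrt{n_{\rm GP}/n}$, while $\tilde v(\emptyset)=1+o_p(\sqrt{n_{\rm GP}/n})$.

The first inequality in (D.3) thus holds w.h.p. when $n\ge(1+\eta)n_{\rm GP}$, and the last fails w.h.p. when $n\le(1-\eta)n_{\rm GP}$. □

# References

Alon, N., Andoni, A., Kaufman, T., Matulef, K., Rubinfeld, R., and Xie, N. (2007). Testing $k$-wise and almost $k$-wise independence. In *Proceedings of the 39th ACM Symposium on Theory of Computing*, pages 496–505.

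Auffinger, A. and Chen, W.-K. (2017). Parisi formula for the ground state energy in the mixed $p$-spin model. *Annals of Probability*, 45:4617–4631.

Austrin, P. and Håstad, J. (2011). Randomly supported independence and resistance. *SIAM Journal on Computing*, 40:1–27.

Bergsma, W., Croon, M., and van der Ark, L. A. (2012). The empty set and zero likelihood problems in maximum empirical likelihood estimation. *Electronic Journal of Statistics*, 6:2356–2361.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics*, 11:427–444.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110:14557–14562.

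Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

Götze, F., Sambale, H., and Sinulis, A. (2019). Higher order concentration for functions of weakly dependent random variables. *Electronic Journal of Probability*, 24, paper 85.

Grendár, M. and Špitalský, V. (2017). Multinomial and empirical likelihood under convex constraints: directions of recession, Fenchel duality, the PP algorithm. *Electronic Journal of Statistics*, 11:2547–2612.

Hjort, N. L., McKeague, I. W., and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Annals of Statistics*, 37:1079–1111.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72:219–255.

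O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Panchenko, D. (2014). The Parisi formula for mixed $p$-spin models. *Annals of Probability*, 42:946–958.

Smith, J. H. (1947). Estimation of linear functions of cell proportions. *Annals of Mathematical Statistics*, 18:231–254.

Talagrand, M. (2006). The Parisi formula. *Annals of Mathematics*, 163:221–263.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

van der Ark, L. A., Bergsma, W. P., and Koopman, L. (2023). Maximum augmented empirical likelihood estimation of categorical marginal models for large sparse contingency tables. *Psychometrika*, 88:1228–1248.

Wang, X., Lim, J., Kim, S.-J., and Hahn, K. S. (2015). Estimating cell probabilities in contingency tables with constraints on marginals/conditionals by geometric programming with applications. *Computational Statistics*, 30:107–129.
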